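# Locating two obnoxious facilities by sorting and binary search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two facilities are to be placed in a compact polygonal set $S$ with $O(n)$ vertices, as far as possible from each other and, in the weighted sense, from $n$ given points. Tamir solved this maximin problem deterministically, in the real-number model, in $O(n\log^3 n)$ time for rectilinear distances, and in $O(n\log^4 n)$ time for Euclidean distances when $S$ is convex. We give an elementary proof of both bounds, in which merge sort and binary search replace the parallel geometric algorithms and the matrix searching. With Cole's sorting method in place of merge sort, the rectilinear bound becomes $O(n\log^2 n)$.

*Keywords:* Obnoxious facilities; Maximin location; Parametric search; Power diagrams

## 1. Introduction

An undesirable facility should be far from the population it affects, and two such facilities should also be far from each other. This note concerns the planar model of Tamir [15], which combines the two requirements in one objective.

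The data are points $p_1,\dots,p_n$ in $R^2$, nonnegative weights $w_1,\dots,w_n$, and a nonempty compact polygonal set $S$ with $O(n)$ vertices and edges. The distance $d$ is rectilinear or Euclidean. The problem is

$$\max L$$

subject to

$$d(q_j,p_i)\ge w_iL,\qquad i=1,\dots,n,\quad j=1,2,$$

$$d(q_1,q_2)\ge L,\qquad q_1,q_2\in S.$$

### 1.1. Previous and related results

Tamir [15] obtained the bound $O(n\log^3 n)$ for the rectilinear problem, and $O(n\log^4 n)$ for the Euclidean problem with convex $S$. We know of no later proof of these results. Follert et al. [8] had obtained $O(n\log^4 n)$ for a single Euclidean facility.

The proofs in [15] apply Megiddo's parametric search [11] to parallel feasibility tests. The rectilinear test imports parallel algorithms for a union of squares and for a maximum. When $S$ is not convex, it is preceded by a search in a matrix with sorted columns. The Euclidean test imports parallel algorithms for a union of discs, for a convex hull, and for the row minima of a totally monotone matrix.

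We keep Megiddo's principle of running a test at the unknown optimum [10,11], and we borrow several other ideas. The reduction to a diameter computation and the rectilinear candidate points are Tamir's; both are justified again below. The weighting argument in Section 2 is Cole's [7], and sorting functions of the parameter is a familiar device in location theory [12]. Viewing a three-dimensional envelope as a moving planar one follows Chan [5]. Merging diagrams edge by edge is in the spirit of Aggarwal et al. [2], and reducing a line query to point queries is an idea used by Agarwal and Matoušek [1].

### 1.2. Our results

We prove both of Tamir's bounds (Theorems 3.1 and 4.2), with no general position assumption. The only optimization tool is Lemma 2.1, which is proved in full. The geometric routines we cite are classical serial algorithms that involve no parameter.

The simplification comes from two observations.

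* Once the sides of a family of squares are sorted, their union can be computed from the ranks alone. This computation never looks at $L$, so it does not have to be parallelized. One short argument then covers convex and nonconvex $S$.
* For discs, the cells of the power diagram meet every vertical line in an order known in advance. The diagram is therefore determined by the projections of its cells on the $x$-axis, and these can be found by binary searches.

The Euclidean section is longer than its counterpart in [15], because it contains the replacements for the parallel algorithms cited there.

As a by-product, Theorem 3.2 gives the $O(n\log^2 n)$ rectilinear bound raised as a possibility in [15, Section 5]. Only this improvement uses a sorting network.

### 1.3. Formal definitions and model presentation

As in [15], $S$ is the union of the vertices, the edges and some bounded faces of a plane straight-line graph $G$. Arithmetic operations and comparisons of reals take unit time. In the Euclidean case, so does finding the real roots of a polynomial of bounded degree.

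We discard the points of weight zero. If no point remains, the optimum is the diameter of the vertex set of $G$, which takes $O(n\log n)$ time to find [13]. For $L>0$, let $U(L)$ be the union of the open balls $\{q:d(q,p_i)<w_iL\}$, and put
$$S(L)=S\setminus U(L).$$

Call $L$ *feasible* if some $q_1,q_2$ satisfy the constraints. By monotonicity and compactness, the feasible nonnegative values form an interval $[0,L^*]$. A *test* decides whether a given $L>0$ is feasible, and if so returns such a pair. (If $L^*=0$, any pair in $S$ is optimal.)

Call a finite set $V\subseteq S(L)$ *sufficient* if it contains every extreme point of the convex hull $CH(S(L))$. Taking a convex hull does not change a diameter. Hence $L>0$ is feasible exactly when a sufficient set contains two points at distance at least $L$. To prove sufficiency, we use only that an extreme point belongs to $S(L)$ and is not strictly between two points of $S(L)$.

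## 2. Running independent searches at the optimum

A *comparison* asks for the sign at $L$ of a polynomial of bounded degree. We consider tests that store numbers depending on $L$ as formulas, and learn about $L$ only through comparisons.

A *batch of depth* $T\ge\log n$ consists of $O(n)$ searches. Each makes at most $T$ comparisons, and none uses the results of another. A computation has *depth* $D$ if its comparisons are grouped into consecutive batches whose depths sum to $D$, and it runs in $O(Dn\log n)$ time. Work that makes no comparison adds nothing to the depth, however sequential it is.

For example, *sorting $O(n)$ keys has depth $O(\log^2 n)$*. Use merge sort, breaking ties by index. Each level is one batch, in which every key finds its rank in the sibling list by binary search. A last batch compares neighbors and records the equalities. Several lists of total length $O(n)$ can share these batches.

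Suppose now that we have a test of depth $D$, and also an ordinary $O(n\log n)$ time test. We run the former at $L^+$, a value infinitesimally larger than $L^*$. The sign of a nonzero polynomial at $L^+$ is known once we know which of its real roots $c$ satisfy $c\le L^*$. Thus each search in a batch of depth $T$ asks $O(T)$ successive questions of the form "is $c\le L^*$?".

Give an unfinished search the weight $2^{-j}$ if $j$ of its questions have been answered. Find a weighted median $c_0$ of the pending values $c$ by sorting them, and decide whether $c_0\le L^*$ with the ordinary test. (For $c_0\le0$ the answer is yes.) This answers all pending questions with $c\le c_0$, or all those with $c\ge c_0$.

Searches carrying at least half of the weight advance, so the total weight drops to at most $3/4$ of its value. The total starts at $O(n)$, and is at least $2^{-O(T)}$ while any search is unfinished. The batch therefore ends after $O(T+\log n)=O(T)$ rounds. The whole run takes $O(Dn\log n)$ time.

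The run ends with the answer "infeasible". If $L^*>0$, then $L^*$ is a root of one of the nonzero polynomials encountered. Otherwise the test would follow the same path at $L^*$ and reject a feasible value. So $L^*$ is the largest among $0$ and the roots found to be at most $L^*$. One more ordinary test gives the locations. We have proved the following.

**Lemma 2.1.** *Given an $O(n\log n)$ time test and a test of depth $D$, an optimal solution can be found in $O(Dn\log n)$ time.*

## 3. An algorithm for the rectilinear case

The map $(x,y)\mapsto(x+y,x-y)$ turns rectilinear distance into maximum-norm distance. We may thus take $U=U(L)$ to be a union of open axis-parallel squares. We use two serial routines.

**(A)** If the boundary of a union of $n$ axis-parallel rectangles has $k$ edges, it can be found in $O((n+k)\log n)$ time [9].

**(B)** A plane straight-line graph of size $O(n)$ can be preprocessed in $O(n\log n)$ time for the following $O(\log n)$ time queries [14]: locate a point $q$, and, if it lies in a face, find where an axis-parallel ray from $q$ first meets the graph. A query branches on $q$ only through signs of affine functions of its coordinates.

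### 3.1. The boundary of the union

To remove coincidences, move every side of the $i$th square inward by $i\varepsilon$, and call the resulting open union $U_\varepsilon$. For all small $\varepsilon>0$, no two sides are collinear, no side is collinear with a vertex of $G$, and the order of the coordinates does not depend on $\varepsilon$. Moreover, $U_\varepsilon$ and $U$ contain the same vertices of $G$.

Every vertex of the boundary of $U_\varepsilon$ is the first or the last uncovered point on some side of a square. This is clear for a corner of a square. At a crossing of two sides, the side of the smaller square (either one, if they are equal) enters the other square and is too short to come out again. Hence the boundary has at most $8n$ vertices, and as many edges.

As $\varepsilon\to0$, these edges converge to a family $E$ of closed axis-parallel segments, some of which may be points. We claim that

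$$\text{the segments of }E\text{ avoid }U\text{ and cover its boundary.}\tag{1}$$

Indeed, a point of $U$ has a neighborhood contained in $U_\varepsilon$ for all small $\varepsilon$, so it lies on no limit segment. A boundary point of $U$ lies in no $U_\varepsilon$. Every disc around it meets $U_\varepsilon$, and hence the boundary of $U_\varepsilon$, for all small $\varepsilon$. It therefore lies on a limit segment.

### 3.2. The feasibility test

1. Sort the abscissae of the vertical sides together with those of the vertices of $G$. Do the same for the ordinates of the horizontal sides and of the vertices. Break ties as in Section 3.1.
2. Replace the coordinates by their ranks. Use (A) to find the boundary of $U_\varepsilon$, and hence $E$. Apply (B) to this boundary to find the vertices of $G$ outside $U$, and put them in $V$.
3. For each $e\in E$ that meets $S$, add the first and the last point of $e\cap S$ to $V$. To find them, apply (B) to $G$: locate each endpoint of $e$, and if it is outside $S$, shoot a ray along $e$.
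4. Sort $V$ by each coordinate. Accept if two abscissae or two ordinates differ by at least $L$.

The set $V$ is sufficient. By (1), it is contained in $S(L)$. Let $q$ be an extreme point of $CH(S(L))$. If $q$ lies on some $e\in E$, it is the first or last point of $e\cap S$, because $e\cap S\subseteq S(L)$. Otherwise, by (1), $S(L)$ coincides with $S$ near $q$. Then $q$ is a vertex of $G$, since every other point of $S$ is the midpoint of arbitrarily short segments in $S$.

With ordinary sorting, the test takes $O(n\log n)$ time. To bound its depth, note that all quantities compared are affine in $L$. Steps 1 and 4 consist of four sorts and two further comparisons. Step 2 uses only ranks, so it makes no comparison involving $L$. Step 3 is one batch of depth $O(\log n)$. The total depth is $O(\log^2 n)$, and Lemma 2.1 applies.

**Theorem 3.1.** *For any compact polygonal set $S$ with $O(n)$ vertices and edges, the weighted rectilinear problem can be solved deterministically in $O(n\log^3 n)$ time.*

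### 3.3. A faster variant

Cole [7] showed that $O(n)$ affine functions can be sorted at the unknown parameter value with $O(\log n)$ questions "is $c\le L^*$?" and $O(n\log n)$ further time. Use his method for the four sorts, each followed as before by a comparison of neighbors. The entire run then calls the ordinary test $O(\log n)$ times.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, the problem can be solved deterministically in $O(n\log^2 n)$ time.*

This also gives the $O(n\log n\log M)$ bound of [15, Theorem 2.2], where $S$ is convex and all data are ratios of integers bounded by $M\ge2$. After repeated data are removed by sorting, the input has size $N\le M^{O(1)}$, so $N\log^2N=O(n\log n\log M)$.

## 4. An algorithm for the Euclidean case when $S$ is convex

Assume that $S$ is not a single point. Among coincident demand points, keep one of largest weight. Rotate the plane so that the $p_i$ have distinct ordinates and no side of $S$ is vertical. Any angle with $0<\tan\theta<\delta/\Delta$ will do, where $\delta$ and $\Delta$ are the smallest and largest nonzero coordinate differences among the demand points and the vertices of $S$.

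Number the points by increasing ordinate, and define the affine functions
$$h_i(q)=2p_i\cdot q-|p_i|^2+w_i^2L^2 .$$
Then
$$S(L)=\{q\in S:\ |q|^2\ge \max_i h_i(q)\}.\tag{2}$$

The regions on which the various $h_i$ are largest form the *power diagram* of the discs. We use three serial routines. For a given $L$, the power diagram can be built in $O(n\log n)$ time [3]. The diameter of $n$ planar points can be found in $O(n\log n)$ time [13]. A line can be intersected with a convex $n$-gon by binary search in $O(\log n)$ time [6].

### 4.1. Describing an envelope by intervals

Consider any list $H$ of $O(n)$ affine functions of $(x,y)$ whose coefficients of $y$ are strictly increasing. The *cell* of a function is the open convex set where it exceeds all the others. Its *span* is the projection of its cell on the $x$-axis. This is an open interval, possibly empty or unbounded. A function is *active* at the points of its span.

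On a vertical line the functions have distinct slopes, so the active functions attain the maximum, from bottom to top, in the order of the list. Suppose that $h_i$ and $h_j$, $i<j$, are consecutive active functions over a maximal interval of abscissae. The part of the line $h_i=h_j$ over this interval is an *edge*. It is an *upper edge* of $h_i$ and a *lower edge* of $h_j$. Every point of the plane lies in a cell or on an edge.

Once the endpoints of the spans are sorted, a left-to-right sweep lists all edges without further comparisons. It simply inserts and deletes indices, doing deletions first at a common endpoint. Each update creates at most two consecutive pairs, so there are $O(|H|)$ edges.

During the sweep, keep the current edges in a balanced tree ordered by index. By copying the paths that change [14], retain the version at each endpoint and on each interval between endpoints. This takes $O(|H|\log n)$ time. We call the result the *diagram* of $H$.

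The diagram answers a *query* in $O(\log n)$ time: given a point, it returns a function that is largest there. One binary search finds the version, and a second descends the tree. Every step takes the sign of an affine function of the query point.

### 4.2. Clipping a line

Suppose that we have the diagram of a list $B$, a line $y=\ell(x)$, and an affine function $h$. For $h_j\in B$ put $g_j(x)=(h_j-h)(x,\ell(x))$. We want the open interval
$$I=\{x:\ g_j(x)<0\text{ for all }j\},$$
over which $h$ exceeds $\max B$ on the line.

Suppose first that $I=(\alpha,\beta)$ is nonempty. One query decides whether $\alpha<c$ for a given $c$. If the query at $(c,\ell(c))$ returns $h_j$, then
$$\alpha<c\iff g_j(c)<0\ \text{ or }\ g_j\text{ has positive slope}.\tag{3}$$
Indeed, $g_j(c)<0$ means that $c\in I$. Otherwise, since $g_j$ is negative on $I$, its slope shows on which side of $c$ the interval lies.

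Now run a query at $(x,\ell(x))$ with $x$ just to the right of $\alpha$, or sufficiently negative if $\alpha=-\infty$. Each step needs the sign of an affine function of $x$. Unless this function is constant, apply (3) to its root. After $O(\log^2n)$ comparisons we obtain an index $j$ such that $g_j$ is largest just to the right of $\alpha$. If $\alpha$ is finite, then $g_j(\alpha)=0$.

Symmetrically, we obtain an index $k$ for $\beta$. Both $g_j$ and $g_k$ are negative on $I$, so
$$I=\{x:\ g_j(x)<0,\ g_k(x)<0\}.\tag{4}$$

If $I$ is empty, the same procedure still stops within the same bound and returns some $j,k$. We recognize this case because either the right side of (4) is empty, or a query at any one of its points shows that the point is not in $I$.

### 4.3. Constructing the diagram

The span of a single function is the whole axis. Split a longer list $H$ into its first half $A$ and its second half $B$, and construct their diagrams recursively. Using Section 4.2, clip each edge of $A$ to the part where its two functions exceed $\max B$. Clip the edges of $B$ against $A$ in the same way.

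The first function of $A$ is active everywhere in $H$. Let $h$ be any other function of $A$. On each vertical line, $h-\max B$ is decreasing. Hence $h$ is active in $H$ at $x$ exactly when it is active in $A$ at $x$ and exceeds $\max B$ on its lower edge there.

The new span of $h$ is therefore the projection of its clipped lower edges. Since a span is an interval, its endpoints can be read from the first and last of these that are nonempty. The functions of $B$ are treated symmetrically, with upper edges. Sorting the new endpoints and sweeping gives the diagram of $H$.

All clippings at one level of the recursion form a single batch of depth $O(\log^2n)$. The sorts at that level also have depth $O(\log^2n)$. Formulas do not grow from level to level, since every finite endpoint is the abscissa of the unique point where some three functions agree. There are $O(\log n)$ levels, which gives the following.

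**Lemma 4.1.** *Let $H$ be a list of $O(n)$ affine functions with strictly increasing coefficients of $y$. Suppose that the sign of any rational expression of bounded size in their coefficients can be found with $O(1)$ comparisons. Then the diagram of $H$ can be constructed in depth $O(\log^3n)$.*

### 4.4. The feasibility test

1. Construct the diagram of the functions $h_i$ in (2).
2. Intersect the closure of each edge with $S$. Label the resulting segment, if nonempty, with either function of the edge.
3. Sort the abscissae of the endpoints of these segments and of the vertices of $S$. Cut the upper and lower boundary chains of $S$ at these abscissae. Label each closed piece by a query at its midpoint.
4. From each segment labeled $h_i$, remove the open disc of radius $w_iL$ about $p_i$. Put the endpoints of the at most two remaining parts in $V$.
5. Accept if two points of $V$ are at distance at least $L$.

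There are $O(n)$ labeled segments, so $|V|=O(n)$.

Each label is a largest function along its entire segment. This is clear in Step 2. In Step 3, suppose that the relative interior of a piece meets a segment from Step 2. The meeting point is interior to that segment, which lies in the convex set $S$. So the segment runs along the boundary and contains the piece. If there is no such meeting, the relative interior of the piece lies in one cell. In both cases one function is largest throughout the piece, and any function tying with it at the midpoint ties throughout.

By (2), Step 4 therefore computes the intersection of each labeled segment with $S(L)$. Thus $V\subseteq S(L)$, and $V$ contains every extreme point of $CH(S(L))$ that lies on a labeled segment.

Any point $q\in S(L)$ on no labeled segment is interior to $S$ and lies in the cell of some $h_i$. A short segment centered at $q$ and perpendicular to $q-p_i$ stays in $S$, in that cell, and outside the $i$th disc. By (2) it lies in $S(L)$, so $q$ is not extreme. Hence $V$ is sufficient.

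For a given $L$, read the spans off the power diagram, sort in the ordinary way, and use the serial diameter algorithm in Step 5. This is an $O(n\log n)$ time test.

### 4.5. The depth of the test

Step 1 has depth $O(\log^3n)$ by Lemma 4.1. Steps 2–4 consist of one sort and a constant number of batches of depth $O(\log n)$.

The coordinates of the points of $V$ have the form $a+b\sqrt c$, where $a,b,c$ are rational functions of $L$ of bounded degree. The sign of $a+b\sqrt c$ is determined by the signs of $a$, $b$ and $a^2-b^2c$. Eliminating one radical at a time, we find the sign of any rational expression of bounded size in these coordinates with $O(1)$ comparisons.

Step 5 can now reuse Lemma 4.1. Reject if $V$ is empty. Otherwise sort its points $(u,v)$ by ordinate, keep the rightmost point of each ordinate, and construct the diagram of the functions $(x,y)\mapsto u+vy$. Its edges are horizontal lines. It tells us, for every $y$, a point of $V$ that maximizes $u+vy$.

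Do the same for $-V$ to obtain minimizers, and sort the ordinates of the two sets of edges together. Each of the resulting $O(n)$ open intervals gives one pair, consisting of a maximizer and a minimizer.

These pairs include any pair $q\ne q'$ that attains the diameter. Indeed, $V$ lies in both discs of radius $|q-q'|$ centered at $q$ and $q'$. So $q$ is the unique maximizer, and $q'$ the unique minimizer, in the direction $q-q'$. The same holds in all nearby directions, and one of these is a multiple of $(1,y)$ with $y$ in one of our open intervals.

A final batch compares the squared distances of the pairs with $L^2$. The total depth is $O(\log^3n)$, and Lemma 2.1 applies.

**Theorem 4.2.** *For any compact convex polygon $S$ with $O(n)$ vertices, the weighted Euclidean problem can be solved deterministically in $O(n\log^4 n)$ time.*

## 5. Final comments

Both tests also decide whether $S(L)$ is empty. They therefore give the same bounds for the single facility problems of the kind studied in [4,8], provided that some weight is positive.

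In the Euclidean case, convexity of $S$ is used only in Steps 2 and 3, where it keeps the number of labeled segments linear. For a general polygonal set, the edges of the diagram can cross the boundary a quadratic number of times, and we claim no subquadratic bound for that case.

## References

[1] P.K. Agarwal, J. Matoušek, Ray shooting and parametric search, SIAM J. Comput. 22 (1993) 794–806.

[2] A. Aggarwal, B. Chazelle, L. Guibas, C. Ó'Dúnlaing, C. Yap, Parallel computational geometry, Algorithmica 3 (1988) 293–327.

[3] F. Aurenhammer, Power diagrams: properties, algorithms and applications, SIAM J. Comput. 16 (1987) 78–96.

[4] S. Bespamyatnikh, K. Kedem, M. Segal, A. Tamir, Optimal facility location under various distance functions, Internat. J. Comput. Geom. Appl. 10 (2000) 523–534.

[5] T.M. Chan, A minimalist's implementation of the 3-d divide-and-conquer convex hull algorithm, Manuscript, University of Waterloo, 2003.

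[6] B. Chazelle, D.P. Dobkin, Intersection of convex objects in two and three dimensions, J. Assoc. Comput. Mach. 34 (1987) 1–27.

[7] R. Cole, Slowing down sorting networks to obtain faster sorting algorithms, J. Assoc. Comput. Mach. 34 (1987) 200–208.

[8] F. Follert, E. Schömer, J. Sellen, Subquadratic algorithms for the weighted maximin facility location problem, Proceedings of the Seventh Canadian Conference on Computational Geometry, 1995, pp. 1–6.

[9] W. Lipski, F.P. Preparata, Finding the contour of a union of iso-oriented rectangles, J. Algorithms 1 (1980) 235–246.

[10] N. Megiddo, Combinatorial optimization with rational objective functions, Math. Oper. Res. 4 (1979) 414–424.

[11] N. Megiddo, Applying parallel computation algorithms in the design of serial algorithms, J. Assoc. Comput. Mach. 30 (1983) 852–865.

[12] N. Megiddo, A. Tamir, New results on the complexity of p-center problems, SIAM J. Comput. 12 (1983) 751–758.

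[13] F.P. Preparata, M.I. Shamos, Computational Geometry: An Introduction, Springer, New York, 1985.

[14] N. Sarnak, R.E. Tarjan, Planar point location using persistent search trees, Comm. Assoc. Comput. Mach. 29 (1986) 669–679.

[15] A. Tamir, Locating two obnoxious facilities using the weighted maximin criterion, Oper. Res. Lett. 34 (2006) 97–105.
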